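# On the Polyhedrality and the Number of Faces of the Convex Hull of the Feasible Set of a Mixed-Integer Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A necessary and sufficient condition for polyhedrality is obtained for the convex hull of a set defined by real equations in $n$ non-negative integer variables and $p$ non-negative continuous variables. For fixed $n$, $p$ and $\varepsilon>0$, such a hull, if polyhedral, has $O((\log R)^{\lfloor 2^n/3\rfloor+\varepsilon})$ faces, where $R\ge 3$ bounds the integer variables at its extreme points. The exponent $\lfloor 2^n/3\rfloor$ cannot be lowered, even for facets and rational data, when $n\ge2$ and $p$ is sufficiently large in terms of $n$.

AMS Subject Classification: 90C11, 52B05, 11H06

Key Words: Polyhedrality, Convex hull, Mixed-integer programming, Number of faces

## 1. Introduction

A mixed-integer program can be replaced by a linear program when the convex hull of its feasible set is polyhedral. It is therefore of interest to know when this happens, and how large the linear program must be. Both questions are treated here for sets of the form

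$$S\equiv\{z=(x,y)\in\mathbb R^n\times\mathbb R^p \mid Ax+Gy=b,\ z\ge0,\ x\text{ integer}\},\tag{1}$$

where $n\ge1$ and $A$, $G$, $b$ are real.

Meyer [16] proved that conv $S$ is polyhedral for rational data, and Meyer and Wage [17] proved it for real data when $p=0$. For the integer points of a closed convex set, Dey and Morán [9] gave a sufficient condition, which is also necessary when the set has an integer point in its interior.

The known bounds on the size of the hull concern rational data of binary length $\varphi$, with the numbers of variables and constraints fixed. Following Shevchenko [20] and Hayes and Larman [11], Cook, Hartmann, Kannan and McDiarmid [8] showed that the integer hull of a polyhedron in $\mathbb R^n$ has $O(\varphi^{n-1})$ extreme points. Bárány, Howe and Lovász [2] showed that this order is attained, and asked about faces of higher dimension. (For corner polyhedra, see [7] on edges and [4] on facets in the case of two integer variables.) Hildebrand, Oertel and Weismantel [12] extended the bound $O(\varphi^{n-1})$ to the mixed case. For bounded $S$, the upper bound theorem [15] then gives $O(\varphi^{(n-1)\lfloor (n+p)/2\rfloor})$ faces. This is the best general estimate that we have found in the literature, and for $n\ge2$ its exponent tends to infinity with $p$.

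Here it will be shown that the true exponent stays bounded, and that for large $p$ it equals

$$\beta=\beta_n\equiv\lfloor 2^n/3\rfloor\qquad(=0,1,2,5,10,21,\dots\text{ for }n=1,2,3,\dots).$$

Theorem 1 characterizes the sets (1) whose hull is polyhedral, and contains the theorem of [17] as the case $p=0$. Theorem 3, the main result, gives the bound $O((\log R)^{\beta+\varepsilon})$ of the abstract for all of these sets. For rational data this becomes $O(\varphi^{\beta+\varepsilon})$. The constants depend only on $n$, $p$ and $\varepsilon$. For each $n\ge2$ and a suitable $p$, Theorem 4 provides rational examples with at least a constant times $\varphi^\beta$ facets. With four integer variables, for instance, there may be on the order of $\varphi^5$ facets, although there are only $O(\varphi^3)$ extreme points.

## 2. A Criterion for Polyhedrality

This section reduces polyhedrality to a property of finitely many cones. For $J\subseteq\{1,\dots,n+p\}$, define

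$$\Lambda\equiv\{(x,y)\mid Ax+Gy=0,\ x\text{ integer}\},\qquad \Lambda_J\equiv\{z\in\Lambda\mid \operatorname{supp}z\subseteq J\},$$

$$K_J\equiv(\operatorname{span}\Lambda_J)\cap\mathbb R^{n+p}_+ .$$

Call $J$ *attained* if it is the support of a point of $S$. The sufficiency proof below adapts the decomposition of [16], and the necessity proof uses Dirichlet approximation in the manner of [3] and [9].

**Theorem 1:** conv $S$ is polyhedral if and only if, for every attained $J$, each extreme ray of $K_J$ contains a non-zero vector whose $x$-part is integer. In that case, if $S\ne\emptyset$, the recession cone of conv $S$ is one of the $K_J$.

**Proof:** We may assume $S\neq\emptyset$. Suppose that conv $S$ is polyhedral, with recession cone $K$. Each extreme ray of $K$ is the direction of an unbounded edge, and an edge contains two points of $S$. Hence $K$ is generated by non-negative vectors of $\Lambda$, and its face $\{r\in K\mid\operatorname{supp}r\subseteq J\}$ is generated by vectors of $\Lambda_J\cap K_J$. It therefore suffices to show that $K_J\subseteq K$ when $J=\operatorname{supp}z$, $z\in S$.

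Write $r\in K_J$ as a linear combination of vectors of $\Lambda_J$, and apply Dirichlet's theorem to the coefficients. This gives $t_k\to\infty$ and $r_k\in\Lambda_J$ with $r_k-t_kr\to0$. Since $z$ is positive on $J$, we have $z+r_k\in S$ for large $k$. Thus $r=\lim r_k/t_k\in K$.

Conversely, assume the condition and put $K\equiv\operatorname{cone}(\Lambda\cap\mathbb R_+^{n+p})$. Then $K_J\subseteq K$ for attained $J$. Equality holds for $J=\operatorname{supp}(z+r)$, where $z\in S$ and $r\in\Lambda\cap\mathbb R_+^{n+p}$ has maximal support. So $K$ is polyhedral.

Now let $J=\operatorname{supp}z$ with $z\in S$. The points of $S$ with support in $J$ are the points with integer $x$ in $(z+\operatorname{span}\Lambda_J)\cap\mathbb R_+^{n+p}$. This polyhedron is the sum of a polytope $Y$ and $K_J=\operatorname{cone}\{r_1,\dots,r_k\}$, with $r_l\in\Lambda$. Put $Y_J\equiv Y+\sum_l[0,r_l]$. Subtracting integer multiples of the $r_l$ shows that these points lie in $(S\cap Y_J)+K$. Since also $S+K\subseteq\operatorname{conv}S$,

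$$\operatorname{conv}S=\operatorname{conv}\Big(\bigcup_{J\text{ attained}}S\cap Y_J\Big)+K .$$

Each $S\cap Y_J$ is a finite union of polytopes, so conv $S$ is polyhedral. ∎

If $p=0$, or if $A$ and $G$ are rational, then span $\Lambda_J$ has a rational basis and the condition holds automatically. These are the cases of [17] and [16].

**Example 1:** Consider $x_1-\sqrt2\,x_2-y_1=0$, $y_1+y_2=b_2$. For $b_2=0$ we have $S=\{0\}$. For $b_2=1$ the full index set $J$ is attained and $K_J$ is the ray through $(\sqrt2,1,0,0)$, so conv $S$ is not polyhedral.

## 3. Covering by Boxes

Three covering lemmas will be needed for the count of faces. In this section and the next, $O(\cdot)$ hides constants that depend only on $n$, on the number of polyhedra considered, and on the number of inequalities defining them. They never depend on the coefficients. The notation $O_\varepsilon(\cdot)$ also allows dependence on $\varepsilon$.

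A subspace $W\subseteq\mathbb R^n$ is *rational* if it is spanned by integer vectors. For such a $W$ we use the following terms.

- $\Gamma(W)$ is the lattice of linear forms on $W$ that are integer on $W\cap\mathbb Z^n$. Each of them extends to an integer form on $\mathbb R^n$.
- A *cell* of $W$ is a closed parallelepiped spanned by a basis of $W\cap\mathbb Z^n$.
- For a compact set $C$ in a translate of $W$, the *width* is $\operatorname{wd}(C,w)\equiv\max\{w(x-x')\mid x,x'\in C\}$.
- An *$M$-box modulo $W$*, for $M\ge1$, is a set $\{x\in\mathbb Z^n\mid\xi(x)\in[0,M]^k\}$. Here $\xi_1,\dots,\xi_k$ are affine functions with integer coefficients, whose linear parts are a basis of the lattice of integer forms vanishing on $W$. When $W=\{0\}$ we speak simply of an *$M$-box*.

Two known results will be used.

**(F) Flatness** [1]. There is a constant $c_n\ge1$ with the following property. If a non-empty compact convex set $C$ in a translate of a rational $W\neq\{0\}$ contains no translate of a cell of $W$, then $\operatorname{wd}(C,w)\le c_n$ for some non-zero $w\in\Gamma(W)$. (For $\dim C<\dim W$ this follows from Minkowski's convex body theorem.)

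**(M) Minkowski's second theorem** [6]. Let a norm on a $q$-dimensional space have a unit ball of volume $v$. Its successive minima on a lattice of determinant 1 satisfy $2^q/q!\le\lambda_1\cdots\lambda_q\,v\le2^q$.

**Lemma 1:** Let $Q\subseteq\mathbb R^k$ be a polyhedron, with $k\le n$, and let $M\ge2$. There are a number $\delta$ with $M^{-O(1)}\le\delta\le1$ and a family of $O(1)$ affine subspaces, each spanned by integer points, with the following property. Every integer point $x$ of $Q\cap[0,M]^k$ lies in a member $H$ for which $\{x'\in H\mid |x'-x|\le\delta\}\subseteq Q$.

**Proof:** Begin with $\mathbb R^k$. Suppose that $H$ is a member of dimension $l$, and that $s\ge0$ is a defining inequality with $s$ non-constant on $H$. Consider the integer points of $H\cap[0,M]^k$ within distance $\delta$ of $H\cap\{s=0\}$. Their convex hull has $l$-dimensional volume at most $2\delta(nM)^{l-1}$, whereas an $l$-simplex with integer vertices has volume at least $1/l!$. For $\delta=1/(3\,n!\,(nM)^n)$, their affine hull is therefore a proper subspace of $H$. Add it to the family if it is non-empty.

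Dimensions decrease, so the process ends with $O(1)$ members. Given $x$, take a member of least dimension containing it. ∎

**Lemma 2:** Let $P\subseteq\mathbb R^n$ be a polytope and $B$ an $M$-box modulo $W$. Let $w_1,\dots,w_q$ be part of a basis of $\Gamma(W)$, with common kernel $W'$. Consider the points $x\in B$ for which $P\cap(x+W)$ has a vertex $v$ with $|w_j(x-v)|\le M$ for all $j$. They are covered by $O(1)$ sets, each an $O(M)$-box modulo $W'$.

**Proof:** A vertex of $P\cap(x+W)$ is determined by $\dim W$ tight inequalities. Hence $v=\sigma(\xi(x))$ for one of $O(1)$ affine maps $\sigma$. Fix $\sigma$, and extend each $w_j$ to an integer form on $\mathbb R^n$. Let $\sigma_j$ be obtained from the affine function $w_j\circ\sigma$ by rounding down its coefficients.

The function $w_j-\sigma_j\circ\xi$ has integer coefficients and is $O(M)$ at the points in question. The linear parts of these functions and of $\xi$ together form a basis of the integer forms vanishing on $W'$. Adding integer constants gives the required box. ∎

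The next lemma selects integer points from many parallel sections at once. Its use of flat directions in a family of sections follows Kannan [13].

**Lemma 3:** Let $P\subseteq\mathbb R^n$ be a polytope and $B$ an $M$-box modulo $W$, with $M\ge2$. There is a family of $O(1)$ sets, each an $M^{O(1)}$-box, such that for every $x\in P\cap B$ some member meets $P_x\equiv P\cap(x+W)$.

**Proof:** We use induction on $\dim W$, the case $W=\{0\}$ being trivial. Apply Lemma 1 to $\xi(P)$. This divides $P\cap B$ into $O(1)$ classes according to the subspace $H$, and we treat one class.

Put $\theta=\delta/(2nM)$. For $x,x'$ in the class, we have $\xi(x)=(1-\theta)\xi(x'')+\theta\xi(x')$ for some $x''\in P$. Hence $P_x$ contains a translate of $\theta P_{x'}$. Fix $x^0$ in the class.

Suppose that $\theta P_{x^0}$ contains a translate of a cell $\Pi$ of $W$. Then so does every $P_x$ in the class. The polytope $P^-\equiv\{v\mid v+\Pi\subseteq P\}$ has $O(1)$ inequalities. If $v$ is a vertex of $P^-\cap(x+W)$, then $v+\Pi$ contains an integer point of $P_x$. These integer points are covered by applying Lemma 2 to $P^-$ and the basis dual to that of $\Pi$.

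Otherwise (F) gives a primitive $w\in\Gamma(W)$ with $\operatorname{wd}(P_x,w)\le c_n/\theta^2$ throughout the class. By Lemma 2 the class is covered by $O(1)$ sets, each an $M^{O(1)}$-box modulo $\ker w$, and the induction hypothesis applies. ∎

## 4. Structural Properties and the Number of Faces

Minimizing the slack of a valid inequality over the continuous variables produces a convex function of $x$ that is non-negative on $\mathbb Z^n$. Faces will be counted through the zeros of such functions.

Fix polyhedra $Q_1,\dots,Q_N\subseteq\mathbb R^n$. A *configuration* consists of

- a convex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is non-negative on $\mathbb Z^n$, and finite and affine on each $Q_i$;
- points $x_i\in Q_i\cap\mathbb Z^n$ with $\psi(x_i)=0$, for $i=1,\dots,N$.

Let $h_i$ be the affine function on aff $Q_i$ that agrees with $\psi$ on $Q_i$. A tuple $(F_1,\dots,F_N)$ of affine subspaces *captures* the configuration if, for all $i$, we have $x_i\in F_i\subseteq\operatorname{aff}Q_i$ and $h_i=0$ on $F_i$. Our aim is to capture all configurations with few tuples.

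The points $x_i$ will be located by slicing along directions of small width, as in Lenstra's algorithm [14]. Specifying $q$ such directions at once will cost $q-1$ numerical parameters. A parity argument will bound the total cost by $\beta$.

Fix $T\ge1$, $e^T$-boxes $B_1,\dots,B_N$, and a configuration with $x_i\in B_i$. Lengths connected with the index $i$ are measured in the coordinates $\xi$ of $B_i$. Apply Lemma 1 to $Q_i$ in these coordinates, and let $H_i$ be the subspace obtained for $x_i$. Put

$$P_i\equiv\{x\in Q_i\cap H_i\mid \xi(x)\in[-1,e^T+1]^n\},\qquad W_i\equiv H_i-x_i .$$

The polytope $P_i$ has diameter $e^{O(T)}$ and contains a ball of $H_i$ of radius $e^{-O(T)}$ about $x_i$.

A *piece* is a pair $a=(i,W)$, where $W\subseteq W_i$ is rational and $h_i$ is not constant on $x_i+W$. We write $x_a\equiv x_i$ and

$$C_a\equiv\{x\in P_i\cap(x_i+W)\mid h_i(x)\le0\}.$$

This set contains a half-ball of $x_i+W$ of radius $e^{-O(T)}$, and $\psi<0$ on its relative interior.

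Consider the lines that arise by intersecting $W$ with the kernels of some (possibly none) of the linear forms defining $P_i$. Let $\mathcal G_a$ contain one unit vector on each such line. For $g\in\mathcal G_a$, let $\ell_{a,g}$ be the greatest length of a segment in $C_a$ parallel to $g$. Then

$$|\mathcal G_a|=O(1),\qquad|\log\ell_{a,g}|=O(T).\tag{2}$$

**Lemma 4:** For a linear form $w$ on $W$, put $\|w\|_a\equiv\max_{g\in\mathcal G_a}\ell_{a,g}|w(g)|$. Then $\|w\|_a\le\operatorname{wd}(C_a,w)\le2n\|w\|_a$.

**Proof:** The first inequality is immediate. For the second, let $v$ minimize $h_i$ on $P_i\cap(x_i+W)$, and let $x\in C_a$. Consider the vectors of $W$ at which each defining form of $P_i$ is zero or has the same sign as at $x-v$. They form a pointed cone whose extreme rays lie on the lines above. Thus $x-v$ is a sum of at most $n$ vectors $r_l$ on those rays.

The sign conditions give $v+r_l\in P_i$. The increments $h_i(v+r_l)-h_i(v)$ are therefore non-negative, and they add up to $h_i(x)-h_i(v)$. Hence $v+r_l\in C_a$, so $|w(r_l)|\le\|w\|_a$ and $|w(x-v)|\le n\|w\|_a$. ∎

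For a finite non-empty set $D$ of pieces, let $V_D$ be the sum of their subspaces. On the dual of $V_D$ define the norm $\|w\|_D\equiv\max_{a\in D}\|w\|_a$, where $w$ is restricted to the subspace of $a$. The *minima of $D$* are the successive minima of this norm on $\Gamma(V_D)$. Put

$$U_D(\rho)\equiv\{r\in V_D\mid w(r)=0\text{ for all }w\in\Gamma(V_D)\text{ with }\|w\|_D\le\rho\}.$$

As $\rho$ varies, this rational subspace takes at most $n+1$ values.

Let $t_0\equiv\log(2^{(n+1)^2}c_n)$, and fix $t,\tau$ with

$$t_0\le t\le\tau/4,\qquad\tau\le T.\tag{3}$$

We introduce the following definitions.

- $U_D\equiv U_D(e^t)$ and $q_D\equiv\dim V_D-\dim U_D$.
- $\operatorname{rank}D\equiv(n+1)\dim V_D+\dim U_D$. This is less than $(n+1)^2$.
- $D$ is *thin* if its first minimum is at most $e^{-\tau}$.
- $D$ *serves* $D'$ if $V_{D'}\subseteq V_D$, $V_{D'}\not\subseteq U_D$, and $U_{D\cup D'}=U_D$.
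- A *node* is a set $D$ together with weights $\mu_a\ge2^{-\operatorname{rank}D}$ $(a\in D)$ of sum 1, such that $X_D\equiv\sum\mu_ax_a+V_D$ contains an integer point. A single piece with weight 1 is a node.

We shall use the following observation:

$$\text{if }D'\cup D''\text{ is thin, or is served by }D,\text{ then the same holds for }D'\text{ or for }D''.\tag{4}$$

For thinness, note that a non-zero form on $V_{D'}+V_{D''}$ is non-zero on one of the summands. For serving, we may assume $V_{D'}\not\subseteq U_D$. The sets $D$, $D\cup D'$ and $D\cup D'\cup D''$ define increasing norms on the same space. Hence $U_D\subseteq U_{D\cup D'}\subseteq U_{D\cup D'\cup D''}=U_D$.

Let $\mathcal P$ be a finite set of pieces. A node formed from $\mathcal P$ is *eligible* after $D_1,\dots,D_{j-1}$ if it is not thin and is served by none of them. A sequence $D_1,D_2,\dots$ is *greedy* for $\mathcal P$ if each term has the greatest rank among the nodes eligible at its step. It is *complete* if no node is eligible at its end.

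The next lemma is the source of the exponent $\beta$. It extends to nodes the midpoint argument behind the theorem of Doignon [10], Bell [5] and Scarf [19].

**Lemma 5 (Parity Lemma):** Every node has $q_D\ge1$. A greedy sequence has fewer than $2^n$ terms and satisfies $\sum_j(q_{D_j}-1)\le\beta$.

**Proof:** For a node $D$, the set $C=\sum\mu_aC_a$ has affine hull $X_D$. Its relative interior is the corresponding sum of relative interiors, so $\psi<0$ there by convexity. The relative interior therefore contains no integer point. Apply (F) to a copy of $C$ shrunk by the factor $\frac12$ about a relative interior point. This gives a non-zero $w\in\Gamma(V_D)$ with

$$\sum_a\mu_a\operatorname{wd}(C_a,w)=\operatorname{wd}(C,w)\le2c_n.$$

By Lemma 4 and (3), $\|w\|_D\le e^t$. Hence $q_D\ge1$.

Write $V_j,U_j,X_j,q_j$ for the objects belonging to $D_j$. For $Y\subseteq\mathbb R^n$, let $\bar Y$ be the image of $Y\cap\mathbb Z^n$ in $(\mathbb Z/2\mathbb Z)^n$. We claim that

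$$j<k\ \text{ and }\ \bar X_j\cap\bar X_k\ne\emptyset\quad\text{imply}\quad V_k\subseteq U_j.\tag{5}$$

Both nodes were eligible at step $j$, so $\operatorname{rank}D_k\le\operatorname{rank}D_j$. Give $D=D_j\cup D_k$ the average of the two weight vectors. Every weight is then at least $2^{-\operatorname{rank}D_j-1}$. Moreover $X_D=\frac12(X_j+X_k)$ contains an integer point, namely the midpoint of two points congruent modulo 2.

If $\operatorname{rank}D>\operatorname{rank}D_j$, then $D$ would be a node, and by (4) it would have been eligible at step $j$. This contradicts the choice of $D_j$. Hence $\operatorname{rank}D\le\operatorname{rank}D_j$. Since $V_D\supseteq V_j$, this forces $V_D=V_j$. Then $U_D\supseteq U_j$, which forces $U_D=U_j$. But $D_j$ does not serve $D_k$, so $V_k\subseteq U_j$. This proves (5).

The integer points of a rational subspace form a direct summand of $\mathbb Z^n$. Consequently $\bar X_j$ consists of exactly $2^{q_j}$ cosets of $\bar U_j$. Let $\mathcal F_j$ be the space of real functions on $(\mathbb Z/2\mathbb Z)^n$ that vanish off $\bar X_j$, are constant on each of these cosets, and have sum zero. Its dimension is $2^{q_j}-1$.

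By (5), for $j<k$ every function in $\mathcal F_j$ is constant on $\bar X_k$. The spaces $\mathcal F_j$ are thus orthogonal to one another and to the constants, and

$$\sum_j(2^{q_j}-1)\le2^n-1 .$$

Both remaining assertions follow, since $2^q-1\ge\max\{1,3(q-1)\}$ for integers $q\ge1$. ∎

Slicing creates new pieces, and we need a greedy sequence that accounts for these as well. Let $\mathcal U_0$ be the set of pieces among the pairs $(i,W_i)$. Obtain $\mathcal U_{s+1}$ from $\mathcal U_s$ by adding all pieces of the form $(i,W\cap U_D(\rho))$, where $(i,W)\in\mathcal U_s$, $\emptyset\ne D\subseteq\mathcal U_s$ and $\rho>0$.

Let $s_0$ be the number of sequences with fewer than $2^n$ terms from $\{0,\dots,(n+1)^2-1\}$, and put $\mathcal U\equiv\mathcal U_{ns_0}$. The set $\mathcal U$ has $O(1)$ elements and does not depend on $t$ or $\tau$.

Given a sequence of nodes, the *successors* of a piece $a=(i,W)$ are the pair $(i,U_{\{a\}}(e^{-\tau}))$ and the pairs $(i,W\cap U_D)$ with $D$ in the sequence.

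**Lemma 6:** There are a set $\mathcal P$ with $\mathcal U_0\subseteq\mathcal P\subseteq\mathcal U$ and a complete greedy sequence for $\mathcal P$, such that every successor of a member of $\mathcal P$ either belongs to $\mathcal P$ or is not a piece.

**Proof:** Start with $\mathcal U_0$ and a complete greedy sequence for it. Enlarge the set by repeatedly adding the successors that are pieces. A proper successor has smaller dimension, so a subset of $\mathcal U_s$ is enlarged to a subset of $\mathcal U_{s+n}$. If the sequence is still greedy and complete, stop.

Otherwise, either a node of higher rank has become eligible at some step, or the sequence can be extended. Keep the terms before the first such place, continue to a complete greedy sequence, and repeat the enlargement. Each repetition increases the sequence of ranks lexicographically, a proper extension counting as an increase. By Lemma 5 there are at most $s_0$ enlargements. ∎

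We say that the configuration has the *gap* $(t,\tau)$ if no minimum $\lambda$ of a non-empty subset of $\mathcal U$ satisfies $t<|\log\lambda|\le\tau$.

**Lemma 7:** There is a constant $c=O(1)$, $c\ge1$, for which the following holds. Given $e^T$-boxes $B_i$ and numbers $t,\tau$ satisfying (3), there is a family of at most $c\,(T/\tau)^c(T/t)^\beta$ tuples $(B_1',Z_1,\dots,B_N',Z_N)$, where each $B_i'$ is an $e^{ct}$-box and each $Z_i$ is a subspace. For every configuration with $x_i\in B_i$ and with the gap $(t,\tau)$, some tuple satisfies, for all $i$,

$$x_i+Z_i\subseteq\operatorname{aff}Q_i,\qquad h_i=0\text{ on }x_i+Z_i,\qquad(x_i+Z_i)\cap Q_i\cap B_i'\ne\emptyset.$$

**Proof:** We attach to each configuration a record in three parts, construct the tuple from the record alone, and count the records.

(a) *The subspaces.* Record the $H_i$, for which there are $O(1)$ choices. They determine the $P_i$, and hence $\mathcal G_a$ for any given piece $a$.

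Now follow the construction of Lemma 6. For each pair $a$ that it produces, record whether $a$ is a piece and, if it is, the integers $\lfloor(4/\tau)\log\ell_{a,g}\rfloor$. Record also which sets of the pieces produced so far make up each greedy sequence. (The weights are not recorded.) By (2), this amounts to $O(1)$ entries with $O(T/\tau)$ possible values each.

For every set $D$ of pieces already produced, the record gives a norm $\|\cdot\|'$ with $\|w\|'\le\|w\|_D\le e^{\tau/4}\|w\|'$. Thus

$$\|w\|_D\le e^t\ \Rightarrow\ \|w\|'\le e^t\ \Rightarrow\ \|w\|_D\le e^{\tau/2},$$

$$\|w\|_D\le e^{-\tau}\ \Rightarrow\ \|w\|'\le e^{-\tau}\ \Rightarrow\ \|w\|_D\le e^{-3\tau/4}.$$

Because of the gap, the three conditions in each line define subsets of $\Gamma(V_D)$ with the same span. So $U_D$ and $U_D(e^{-\tau})$ can be read from the record. By induction along the construction, so can $\mathcal P$ and the sets in the final sequence. For a thin piece $a$, the record also supplies lattice forms with $\|w\|_a\le1$ whose common kernel is $U_{\{a\}}(e^{-\tau})$.

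(b) *Short forms.* Let $D$ belong to the final sequence, and put $q=q_D$. Let $E$ be the $q$-dimensional space of forms on $V_D$ that vanish on $U_D$. Normalize volumes and determinants in $E$ so that the lattice $E\cap\Gamma(V_D)$ has determinant 1. Since $D$ is not thin, the gap shows that all $q$ minima of $\|\cdot\|_D$ on this lattice lie in $[e^{-t},e^t]$.

Regard the vectors $\ell_{a,g}\,g$, for $a\in D$ and $g\in\mathcal G_a$, as linear functions on $E$. Choose $q$ of them, $\ell_1g_1,\dots,\ell_qg_q$, whose determinant is largest in absolute value. By Cramer's rule,

$$\max_l\ell_l|w(g_l)|\le\|w\|_D\le q\max_l\ell_l|w(g_l)|\qquad(w\in E).$$

It follows from (M) that

$$\big|\log\big(\ell_1\cdots\ell_q\,|\det(g_1,\dots,g_q)|\big)\big|=O(t).\tag{6}$$

Record $g_1,\dots,g_q$, and the integers $\lfloor(\log\ell_l)/t\rfloor$ for $l<q$ only. There are $O((T/t)^{q-1})$ possibilities. By (6), the record determines every $\ell_l$, and hence $\|\cdot\|_D$ on $E$, within a factor $e^{O(t)}$. Vectors attaining the minima of the approximating norm give independent forms $w_1,\dots,w_q\in E\cap\Gamma(V_D)$ with $\|w_l\|_D\le e^{O(t)}$. By Lemma 5, doing this for the whole sequence involves $O((T/t)^\beta)$ possibilities.

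These forms are also short on every piece $a$ that $D$ serves. Indeed, since $U_{D\cup\{a\}}=U_D$, there are independent $u_1,\dots,u_q\in E\cap\Gamma(V_D)$ with $\|u_k\|_{D\cup\{a\}}\le e^t$. Their determinant is at least 1 in absolute value. By (M), the unit ball of $\|\cdot\|_D$ in $E$ has volume at most $2^qe^{qt}$. Comparison with an inscribed cross-polytope gives

$$|\det(v_1,\dots,v_q)|\le q!\,e^{qt}\prod_k\|v_k\|_D\qquad(v_1,\dots,v_q\in E).$$

By Cramer's rule, the coefficients of $w_l$ in the basis $u_1,\dots,u_q$ are at most $e^{O(t)}$ in absolute value. Hence $\|w_l\|_a\le e^{O(t)}$.

(c) *The boxes.* Fix $i$. We maintain a subspace $W$ and an $e^{O(t)}$-box modulo $W$ containing $x_i$, both determined by the record. Initially $W=W_i$, and the box is one containing $H_i\cap\mathbb Z^n$.

Suppose that $a=(i,W)$ is a piece. The subspaces used are successive successors of $W_i$, so $a\in\mathcal P$ by Lemma 6. By completeness, $a$ is thin or is served by a term of the final sequence. Record which case, and which term, applies. By (a), (b) and Lemma 4, we then know forms in $\Gamma(W)$ for which $C_a$ has width at most $e^{O(t)}$. Their common kernel $W''$ is a proper subspace of $W$, and $(i,W'')$ is a successor of $a$.

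Pass from $W$ to $W''$ one dimension at a time. At an intermediate subspace $W'$, take one of these forms that does not vanish on $W'$, and divide its restriction by an integer to get a primitive $w\in\Gamma(W')$. A vertex $v$ minimizing $h_i$ on $P_i\cap(x_i+W')$ lies in $C_a$, so $|w(x_i-v)|\le e^{O(t)}$. Lemma 2 yields $O(1)$ boxes modulo $\ker w$, and we record one that contains $x_i$.

After at most $n$ such steps we reach a subspace $Z_i$ for which $(i,Z_i)$ is not a piece. Then $h_i=0$ on $x_i+Z_i$. Apply Lemma 3 to $P_i$, and record a box $B_i'$ that meets $P_i\cap(x_i+Z_i)$. Part (c) involves $O(1)$ possibilities in all, and the three counts together give the stated bound. ∎

**Theorem 2:** Let $\varepsilon>0$ and $T\ge1$, and let $B_1,\dots,B_N$ be $e^T$-boxes. There is a family of $O_\varepsilon(T^{\beta+\varepsilon})$ tuples that captures every configuration with $x_i\in B_i$ for all $i$.

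**Proof:** We argue by induction on scales. Let $\gamma(T)$ be the number of tuples needed for the worst choice of boxes. Taking $F_i=\{x_i\}$ shows that $\gamma(T)\le(e^T+1)^{nN}$.

Let $s=O(1)$ exceed the total number of minima of subsets of $\mathcal U$, for every configuration. Put $k_0=1$, and choose $k_1,\dots,k_s$ successively so large that

$$k_j\ge4k_{j-1},\qquad k_j\ge2c,\qquad c^{1+\beta+\varepsilon}\,k_{j-1}^c\,k_j^{-\varepsilon}\le1/s.\tag{7}$$

Let $T\ge t_0k_s$. The $s$ intervals $(T/k_j,T/k_{j-1}]$ are disjoint, so every configuration has one of the gaps $(T/k_j,T/k_{j-1})$.

Take the tuple given by Lemma 7 for that gap, and points $x_i'\in(x_i+Z_i)\cap Q_i\cap B_i'$. Then $(\psi,x_1',\dots,x_N')$ is a configuration. If $(F_i')$ captures it, then $(F_i'+Z_i)$ captures the original one. Therefore

$$\gamma(T)\le\sum_{j=1}^sc\,k_{j-1}^c\,k_j^\beta\,\gamma(cT/k_j),\qquad\text{where }1\le cT/k_j\le T/2 .$$

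Choose $L=O_\varepsilon(1)$ so that $\gamma(T)\le LT^{\beta+\varepsilon}$ for $1\le T\le t_0k_s$. If this bound holds on $[1,T/2]$, then by (7) each summand is at most $LT^{\beta+\varepsilon}/s$. The bound therefore holds for all $T\ge1$. ∎

**Theorem 3:** Let $S$ be given by (1) with real data, and suppose that conv $S$ is polyhedral. Let $R\ge3$ bound the components of $x$ at its extreme points. Then, for every $\varepsilon>0$, conv $S$ has at most

$$C(n,p,\varepsilon)\,(\log R)^{\lfloor2^n/3\rfloor+\varepsilon}$$

faces, where the constant depends only on $n$, $p$ and $\varepsilon$.

**Proof:** Let $P$ be the polyhedron obtained from (1) by deleting the integrality constraints. It has at most $2^{n+p}$ non-empty faces. Their projections to $\mathbb R^n$ are defined by a number of inequalities that is bounded in terms of $n$ and $p$.

Let $\Phi$ be a non-empty face of conv $S$. It is the zero set in conv $S$ of an affine function $h$ that is non-negative on $S$. Put $N=n+p+1$. Choose extreme points $z_i=(x_i,y_i)$ of $\Phi$, $i=1,\dots,N$, with repetitions allowed, whose affine hull contains all extreme points of $\Phi$. Let $\Phi_i$ be the smallest face of $P$ containing $z_i$, and let $Q_i$ be its projection to $\mathbb R^n$. Define the convex function

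$$\psi(x)\equiv\inf\{h(x,y)\mid(x,y)\in P\}.$$

It is non-negative on $\mathbb Z^n$, and $y_i$ attains the value $\psi(x_i)=0$.

By linear programming duality, $h(x,y)=h_i(x)+\nu_i\cdot y$ on $P$, where $h_i$ is affine, $\nu_i\ge0$ and $\nu_i\cdot y_i=0$. Thus $\psi\ge h_i$ everywhere, and $h(x,y)=\psi(x)=h_i(x)$ on $\Phi_i$. So $(\psi,x_1,\dots,x_N)$ is a configuration with $x_i\in[0,R]^n$.

If $(F_i)$ captures it, then each set $\{(x,y)\in S\cap\Phi_i\mid x\in F_i\}$ contains $z_i$ and lies in $\Phi$. It follows that $\Phi$ is the smallest face of conv $S$ that contains these sets and whose recession cone contains that of $\Phi$.

By Theorem 1, the recession cone of $\Phi$ is a face of a fixed $K_J$, which has at most $2^{n+p}$ non-empty faces. There are at most $2^{N(n+p)}$ choices of $(\Phi_i)$. For each choice, Theorem 2 with $T=\log R$ bounds the number of tuples $(F_i)$ required. ∎

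**Corollary 1:** Fix $n$, $p$ and $\varepsilon>0$. If the data of (1) are rational, of binary length $\varphi$, then conv $S$ has $O(\varphi^{\lfloor2^n/3\rfloor+\varepsilon})$ faces.

**Proof:** By Cramer's rule, the extreme points of $P$ have components bounded by $2^{O(\varphi)}$, and so do suitable integer generators $r_l$ of the extreme rays of its recession cone. As in the proof of Theorem 1, every extreme point of conv $S$ lies in the sum of $\sum_l[0,r_l]$ and the convex hull of the extreme points of $P$. Hence we may take $\log R=O(\varphi)$. ∎

Corollary 1 also applies to some pure integer programs. If $A$ and $b$ are integer and $G$ is totally unimodular, then requiring $y$ to be integer does not change conv $S$. The exponent is then governed by the number of columns of $A$ alone.

## 5. Sharpness of the Exponent

This section constructs hulls with at least $k^\beta$ facets from data of length $O(k)$. All constants here depend only on $n$. The planar ingredient is an orbit of a unimodular matrix, as in the examples of [18] and [2]. Each pair of new integer variables will contribute one parameter and carry four independent copies of the preceding construction.

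Let $\mathcal C$ be a finite list of points of $\mathbb R^n$. We use the following terms.

- A *weighting* is a vector $\lambda\in\mathbb R_+^{\mathcal C}$ of sum 1. It is *feasible* if $x(\lambda)\equiv\sum\lambda_cc$ is integer.
- A vector $h\in\mathbb R^{\mathcal C}$ is *valid* if $h\cdot\lambda\ge0$ for all feasible $\lambda$. In that case $Z(h)$ is the convex hull of the feasible $\lambda$ with $h\cdot\lambda=0$.
- A *dependency* is a vector $\kappa\in\mathbb R^{\mathcal C}$ with $\sum\kappa_c=0$ and $\sum\kappa_cc=0$.
- Given a set $\mathcal K$ of dependencies, $h$ is *normalized* if $h\cdot\kappa=1$ for all $\kappa\in\mathcal K$.

**Lemma 8:** Let $n,k\ge2$. There are a list $\mathcal C$ of $O(1)$ rational points of binary length $O(k)$ that affinely span $\mathbb R^n$, a non-empty set $\mathcal K$ of dependencies with entries $0,\pm1$, and valid normalized vectors $h_\theta$, indexed by $k^{\beta_n}$ values of $\theta$, such that:

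(i) every $Z(h_\theta)$ is non-empty, and for even $n$ it contains a strictly positive weighting $\lambda^\theta$ for which $o\equiv x(\lambda^\theta)$ does not depend on $\theta$;

(ii) a valid normalized vector vanishes on $Z(h_\theta)$ for at most one $\theta$.

**Proof:** *The planar ingredient.* Let

$$g=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad m=(\tfrac12,\tfrac12).$$

The matrix $g$ permutes $\mathbb Z^2-m$. Its eigenvalues are $\mu^{\pm1}$, with $\mu=3+2\sqrt2$. Let $\eta_1,\eta_2$ be orthonormal coordinates along its eigenvectors. Let $u_1=m$, and let $u_2,u_3,u_4$ be its successive rotations through a right angle. These four vectors lie in the four different open quadrants of the coordinates $\eta$.

The norm $|\eta_1|+|\eta_2|$ has a common value, at most 1, at the $u_i$. At every other point of $\mathbb Z^2-m$ it is at least $\sqrt{10}/2$. Let $\nu$ be the multiple of this norm with $\nu(u_i)=1$, and put

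$$v_i^j\equiv m+g^ju_i,\qquad\psi_j(x)\equiv\nu(g^{-j}(x-m))-1 .$$

The convex function $\psi_j$ vanishes at the four integer points $v_i^j$ and is positive at all other integer points. It is affine on each quadrant centered at $m$, and it strictly exceeds that affine function on the other three open quadrants.

For fixed $i$, the points $v_i^j$ lie in order on one branch of a hyperbola $\det(x-m,\,g(x-m))=\text{const}$. Let $\Delta_i$ be the triangle whose vertices are $v_i^0$, $v_i^{2k+1}$, and the intersection $a_i$ of the tangents at these two points. Its vertices are rational, of binary length $O(k)$, and it lies in the $i$-th open quadrant centered at $m$.

For $j\in\{2,4,\dots,2k\}$, the point $v_i^j$ is interior to $\Delta_i$. Let $\alpha^{ij}$ be its strictly positive vector of barycentric coordinates. The properties of $\psi_j$ give, for every feasible weighting of the twelve vertices,

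$$\sum_c\lambda_c\psi_j(c)\ge0,\quad\text{with equality exactly when }\lambda\text{ is one of the four }\alpha^{ij}.\tag{8}$$

*Even $n$.* Let primes denote the objects in dimension $n-2$. In dimension 0, take a single point, a single index, and $h'=0$. Define

$$\mathcal C\equiv\{(c,(-1)^ic')\mid 1\le i\le4,\ c\text{ a vertex of }\Delta_i,\ c'\in\mathcal C'\},$$

and label these points by the pairs $(c,c')$. The indices are $\theta=(j,\theta_1,\dots,\theta_4)$, where $j\in\{2,4,\dots,2k\}$ and the $\theta_i$ are indices in dimension $n-2$. Their number is $k^{1+4\beta_{n-2}}=k^{\beta_n}$. Put

$$h_\theta(c,c')\equiv L\,\psi_j(c)+h'_{\theta_i}(c')\qquad(c\in\Delta_i),$$

where $L=L(\theta)>0$ and $\mathcal K$ are chosen as follows.

For $n=2$, let $\mathcal K$ consist of the dependency with entries $+1$ at $v_1^0,v_3^0$ and $-1$ at $a_1,a_3$. The function $\psi_j$ is positive at two vertices of $\Delta_i$ and zero at an interior point, so it is negative at $a_i$. Hence some $L>0$ normalizes $h_\theta$, and validity follows from (8).

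For $n\ge4$, let $\mathcal K$ contain, for each $c$ and each $\kappa'\in\mathcal K'$, the copy of $\kappa'$ on the points $(c,\cdot)$. Then $h_\theta$ is normalized for every $L$. The convex hull of the feasible weightings is a polytope, and by (8) the first term of $h_\theta$ is non-negative at its vertices. At a vertex where that term is zero, the weighting uses a single $\Delta_i$ and its marginal on $\mathcal C'$ is feasible, so the second term is non-negative. Thus $h_\theta$ is valid for large $L$.

For $\lambda'\in Z(h'_{\theta_i})$, the product weighting $\alpha^{ij}\otimes\lambda'$ lies in $Z(h_\theta)$. Taking for $\lambda'$ the weighting supplied by (i), we get $\lambda^{\theta,i}\in Z(h_\theta)$. It is positive at all $(c,c')$ with $c\in\Delta_i$, and $x(\lambda^{\theta,i})=(v_i^j,(-1)^io')$. The average of these four weightings proves (i), with $o=(m,0)$.

To prove (ii), let $f$ be valid and normalized, and suppose that it vanishes on $Z(h_\theta)$ and $Z(h_{\tilde\theta})$. Assume first that $j\ne\tilde\jmath$. Put $s=(j+\tilde\jmath)/2$ and $\sigma=\mu^{j-s}+\mu^{s-j}\ge6$, so that $g^j+g^{\tilde\jmath}=\sigma g^s$. The weighting

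$$\lambda=\frac1\sigma\big(\lambda^{\theta,1}+\lambda^{\tilde\theta,1}\big)+\Big(\frac14-\frac1\sigma\Big)\big(\lambda^{\theta,1}+\lambda^{\theta,3}\big)+\frac14\big(\lambda^{\theta,2}+\lambda^{\theta,4}\big)$$

is strictly positive, and $f\cdot\lambda=0$. Odd and even $i$ receive equal total weight, so $x(\lambda)=(v_1^s,0)$, which is integer. For $\kappa\in\mathcal K$ and small $\delta>0$, the weighting $\lambda-\delta\kappa$ is then feasible, and $f\cdot(\lambda-\delta\kappa)=-\delta$. This contradicts validity.

Hence $j=\tilde\jmath$, which settles the case $n=2$. For $n\ge4$, the vector $c'\mapsto\sum_c\alpha_c^{ij}f(c,c')$ is valid and normalized in dimension $n-2$. It vanishes on $Z(h'_{\theta_i})$ and $Z(h'_{\tilde\theta_i})$. By induction $\theta_i=\tilde\theta_i$ for each $i$.

*Odd $n$.* Let primes now refer to dimension $n-1$, and put $\mathcal C=\{0,1\}\times\mathcal C'$. Let $\mathcal K$ consist of the copies of $\mathcal K'$ on the two layers. For $\theta=(\theta_0,\theta_1)$, let $h_\theta$ equal $h'_{\theta_i}$ on layer $i$. There are $k^{2\beta_{n-1}}=k^{\beta_n}$ indices. A feasible weighting is supported on one layer, so validity, (i) and (ii) follow by restriction to the layers. ∎

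The $h_\theta$ need not define facets. These are obtained by a projection.

**Theorem 4:** For each $n\ge2$ there is a $p_0(n)$ with the following property. For every integer $k\ge2$, some bounded set $S$ of the form (1), with $p=p_0(n)$ and rational data of binary length $O(k)$, has a convex hull with at least $k^{\lfloor2^n/3\rfloor}$ facets.

**Proof:** Take the objects of Lemma 8. Let $\mathcal L$ be the space of all $f\in\mathbb R^{\mathcal C}$ for which $f\cdot\kappa$ has the same value $\chi(f)$ for every $\kappa\in\mathcal K$. It contains the $h_\theta$. It also contains the vector of ones and the $n$ coordinate vectors of $\mathcal C$, which are independent. Complete these $n+1$ vectors to a basis of $\mathcal L$ by rational vectors $f_1,\dots,f_r$ of binary length $O(1)$, and put

$$\pi(\lambda)\equiv(x(\lambda),f_1\cdot\lambda,\dots,f_r\cdot\lambda).$$

Let $P$ be the image of the simplex of weightings. Let $Y$ be the convex hull of the points of $P$ with integer $x$, that is, of the images of the feasible weightings. The affine functions on $\mathbb R^{n+r}$ correspond to the vectors of $\mathcal L$, and those non-negative on $Y$ correspond to the valid vectors of $\mathcal L$.

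Fix one defining function for each facet of $Y$. By Farkas' lemma, $h_\theta$ is a non-negative combination of facet functions that vanish on $Z(h_\theta)$, plus a function $f_0$ that vanishes on all of $Y$. Both $f_0$ and $-f_0$ are valid and vanish on every $Z(h_{\tilde\theta})$, so (ii) forces $\chi(f_0)=0$.

Since $\chi(h_\theta)=1$, one of these facet functions has $\chi>0$, and a positive multiple of it is normalized. By (ii), the same facet cannot arise in this way from another index. Hence $Y$ has at least $k^\beta$ facets.

Finally, $P$ has $O(1)$ vertices of binary length $O(k)$, and therefore a description by $O(1)$ inequalities of binary length $O(k)$. Translate $P$ into the non-negative orthant by an integer vector and add continuous slack variables. This gives the form (1) with $p=O(1)$. Adding variables constrained to be zero makes $p$ independent of $k$. ∎

The last device gives examples for every $p\ge p_0(n)$, and in them $\log R=O(k)$. Consequently, for fixed $n\ge2$ and $p\ge p_0(n)$, the greatest number of facets of conv $S$ over rational data of length at most $\varphi$ is

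$$\varphi^{\lfloor2^n/3\rfloor+o(1)}\qquad(\varphi\to\infty),$$

and the same holds for the total number of faces.

Three limitations should be noted. The $\varepsilon$ in Theorem 3 has not been removed. No sharpness is claimed for $p<p_0(n)$, and for $p=0$ and large $n$ the estimate quoted in Section 1 has the smaller exponent. Lastly, the constant in Theorem 3 must depend on $p$, since even one integer variable can produce exponentially many facets as $p$ grows [12].
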